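# Stability of Rarest First at Every Arrival Rate on a First-Fit Overlay, for Files with Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random contact model of peer-to-peer file sharing, peers that arrive empty and leave on completion overwhelm any seed whose upload rate is below their arrival rate, however useful pieces are selected. This paper shows that a little persistent topology can remove the instability and make piece selection decisive. Peers keep their random contacts. They also exchange pieces along a fixed graph of bounded degree attached to the seed, in which each newcomer takes the lowest numbered vacant position. Suppose the number $K$ of pieces exceeds a large threshold that does not depend on the arrival rate. Then rarest first, with rarity judged from the whole population or from a uniform sample, is stable at every arrival rate, and so is random linear network coding. No peer stays after finishing or declines a useful piece. In contrast, if the overlay links are slower than random contacts by a sufficiently large multiple of $\log K$, random useful selection is transient at high arrival rates. For large $K$ both conclusions can hold in the same network.

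## I. Introduction

A peer-to-peer (P2P) system is meant to serve any demand with a fixed server. Hajek and Zhu [2] found a basic obstacle. Let empty peers arrive at rate $\lambda$, contact each other uniformly at random, and leave when they have the whole file. If $\lambda$ exceeds the upload rate $U_s$ of the seed, the population grows without bound. Nearly everyone ends up in a *one club* of peers that lack the same single piece. This is the *missing piece syndrome*.

Zhu and Hajek [1] determined how much help removes the syndrome. For example, it is enough that finished peers stay for the mean time of one upload. They also found that all useful piece selection policies have the same stability region, apart from its boundary. In their model, then, the rarest first rule of BitTorrent contributes nothing to stability. Neither does network coding, if peers arrive empty. Their paper closes by pointing to topologies other than the complete graph.

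We show that topology changes these conclusions. We keep the random contacts, the empty arrivals and the immediate departures, and we add a fixed overlay graph of bounded degree. A tracker, which knows nothing about pieces, puts each newcomer in the first vacant position. Theorem 1 gives the following for files with sufficiently many pieces.

- Rarest first and network coding are positive recurrent for **every** $\lambda$, with $U_s$ and $K$ fixed. One uniformly sampled peer is enough to judge rarity.
- The overlay may carry a vanishing share of the contacts. For fixed degree and seed rate, a share of order $K^{-1/4}$ suffices.
- On a binary tree, the stationary mean download time is $O(\log\lambda)$ as $\lambda\to\infty$, with the other parameters fixed.
- If the share of the overlay is at most a small multiple of $1/\log K$, random useful selection is transient for $\lambda>128KU_s$.

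So there are networks in which rarest first has infinite capacity and random useful selection has finite capacity. The threshold on $K$ that we prove is very large, and the results should be read as structural rather than numerical.

Section II reviews earlier work. Section III states the model and the theorem, and Section IV gives examples. The proof is outlined in Section V and carried out in Sections VI and VII. Section VIII treats a closed coded network without random contacts, and Section IX concludes.

## II. Related Work

The random contact model descends from the coupon replication systems of Massoulié and Vojnović [4]. The syndrome was found in [2] and, for two pieces, by Norros, Reittu and Eirola [3].

The published stability results we know of, for fixed $U_s$ and unrestricted $\lambda$, ask peers to give something up. In [1] they stay after finishing. In the protocols of Oğuz, Anantharam and Norros [5], Bilgen and Wagner [6], Reddyvari et al. [7], and Khan, Moharrami and Subramanian [8], they forgo some useful transfers. For the last two protocols the mean delay is also bounded uniformly in $\lambda$, which we do not prove here. Measurements favoring rarest first are reported in [10].

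The closest work on peer selection is that of de Souza e Silva, Leão, Menasché and Towsley [9]. They let the seed send the rarest piece to newcomers, and their queueing approximation gives a throughput of about $KU_s$, which is still finite. Our seed also has a link that can reach newcomers. The unbounded gain comes from the links between peers.

Several tools are borrowed. From [1], [2] we take the focus on states dominated by one type, the valuation of a holder of the rare piece by its remaining downloads, and the frame of the transience proof. Block comparisons with oriented percolation and contour counting are standard [12], [13]. The union bound over hyperplanes in Section VIII is Haeupler's projection method [11]. The main new step is a block argument for an epidemic whose recoveries, the departures, are caused by the spread of information itself and may be synchronized.

## III. Model and Result

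The file has $K$ pieces. Without coding, the *type* of a peer is its set of pieces, and the *rank* of a type is its size. With coding, the type is the subspace of $\mathbb F_q^K$ spanned by the peer's coding vectors, and the rank is its dimension. The seed has the complete type and is not counted as a peer. The number of peers is $n$.

- **Overlay.** The positions $1,2,\dots$ are the vertices of a graph with degrees at most $\Delta$. Every position $x\ge2$ has a neighbor with a smaller number. Let $R(N)$ be the least integer such that each $x\le N$ is reached from position 1 by an increasing path with at most $R(N)$ vertices.
- **Arrivals.** Empty peers arrive in a Poisson process of rate $\lambda>0$. Each takes the lowest numbered vacant position (*first fit*) and never moves.
- **Random contacts.** At rate $\mu>0$, each peer is offered an upload by a peer chosen uniformly from all $n$ peers. These are the contact rates of [1].
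- **Links.** For each ordered pair $(u,v)$ of adjacent occupied positions, $u$ offers $v$ an upload at rate $\nu\ge0$.
- **Seed.** The seed offers uploads to a uniformly chosen peer at rate $U_s>0$. It also has a link of rate $U_s$ to position 1.
- **Departures.** A peer leaves when its rank reaches $K$.

All clocks are independent and Poisson. An offer from type $C'$ to type $C$ either changes nothing or results in a *download*, which adds to $C$ one piece or vector of $C'$ that is not in $C$. A *policy* gives the distribution of the outcome as a function of the current state and the two parties.

**Definition.** A policy is *useful* if a download occurs with probability at least $1/2$ whenever $C'\not\subseteq C$. A useful policy is *responsive* if the following also holds. Whenever more than $3/4$ of the peers have one type $S$, and $C\subseteq S$ and $C'\not\subseteq S$, the resulting type is not contained in $S$ with probability at least $1/2$.

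*Random useful selection*, which picks uniformly from $C'\setminus C$, is useful. The following policies are responsive.

1. *Rarest first* picks a piece of $C'\setminus C$ with the fewest copies among all peers. In the situation of the definition, every piece outside $S$ is rarer than every piece in $S$.
2. *Sampled rarest first* counts copies among $d\ge1$ peers sampled independently and uniformly. By Markov's inequality, a strict majority of the sample has type $S$ with probability at least $1/2$.
3. *Random linear network coding* sends a uniform vector of $C'$. If $C'\not\subseteq S$, this vector lies outside $S$ with probability at least $1-1/q$, in every state.

The occupied positions and their types form a countable Markov process. It does not explode, since each peer downloads at most $K$ times. By considering only the seed's uniform offers and a pause in arrivals, we obtain:

**(E)** For fixed $n_1$ and $t>0$, the probability that the system is empty at time $t$ is bounded away from zero over all initial states with $n\le n_1$.

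Hence the states reachable from the empty state form the only closed communicating class. Positive recurrence refers to this class.

**Theorem 1.**

(a) *Let $K\ge2$ and $\lambda>128KU_s$. The process is transient, and $n_t\to\infty$ almost surely, in each of these cases:*

- *random useful selection is used and $\Delta\nu(\Delta+\ln K)\le\mu/400$;*
- *any useful policy is used and $\Delta\nu K\le\mu/8$.*

(b) *Let $\nu>0$. There is $K_0$, depending only on $\Delta$, $\nu/\mu$ and $U_s/\mu$, with the following property. For $K\ge K_0$, every overlay as above, every responsive policy and every $\lambda>0$, the process is positive recurrent. In equilibrium,*

$$E[n]\le c\Big(1+\frac{\lambda}{\mu}\,R\big(\lceil 512\lambda/\mu\rceil\big)\Big),\tag{1}$$

*where $c$ depends only on $K$, $\Delta$, $\nu/\mu$ and $U_s/\mu$. If $\nu,U_s\le\mu$, one can take $K_0\le c_\Delta(\mu/\min\{\nu,U_s\})^4$, with $c_\Delta$ depending only on $\Delta$.*

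## IV. Three Examples

**Example 1 (no links between peers).** If $\nu=0$, every useful policy is transient for $\lambda>128KU_s$. So the seed's link does not by itself explain part (b). More generally, part (a) shows that the threshold $K_0$ must grow at least linearly in $\mu/\nu$.

**Example 2 (a binary tree).** Join each $x\ge2$ to $\lfloor x/2\rfloor$. Then $\Delta=3$ and $R(N)=\lfloor\log_2N\rfloor+1$. For $K\ge K_0$ and a responsive policy, (1) and Little's law give a mean download time of $O(\log\lambda)$ as $\lambda\to\infty$.

**Example 3 (piece selection decides stability).** Fix an overlay, such as the half line, and fix $0<U_s\le\mu$. Let $\nu=\mu/(\ln K)^2$. For all large $K$, both part (b) and the first case of part (a) apply. Rarest first is stable at every arrival rate, while random useful selection is transient for $\lambda>128KU_s$.

## V. Outline of the Proof

Suppose most peers have type $S$. Call a peer a *carrier* if its type is not contained in $S$, and let $Y_t$ be the number of carriers at time $t$. Through random contacts, each carrier serves the type $S$ group at a rate of order $\mu$. Stability therefore calls for order $\lambda/\mu$ carriers.

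Random contacts cannot maintain that many against a large one club. A carrier almost always meets club members, who take the piece and leave. On the overlay, a departing neighbor is replaced by an empty peer, whom the carrier meets again. Under a responsive policy that peer gets the rare piece early and holds it for nearly $K$ downloads. First fit refills the first $512\lambda/\mu$ positions quickly, however large the club is. We show that carriers occupy a fixed fraction of these positions on average.

The difficulty is that neighboring carriers may all finish at nearly the same time. We make no attempt to exclude this. Instead, when one of two adjacent carriers leaves, there is a chance bounded away from zero that the other infects the replacement before leaving too. A long stretch of carriers is thus very likely either to persist or to produce a carrier that has just arrived.

Under random useful selection, the rare piece competes with all the other pieces the newcomer lacks. A logarithmic potential shows that, on slow links, the carriers then fail to sustain themselves.

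In Sections VI and VII time is scaled so that $\mu=1$.

## VI. Proof of Transience in Theorem 1

There is a type $S$ of rank $K-1$ such that states with arbitrarily many peers, all of type $S$, are reachable from the empty state. Indeed, the seed can bring one peer to rank $K-1$, and later arrivals can copy that peer. Without coding, label the pieces so that $S=\{2,\dots,K\}$. Call the type $S$ peers the *club*. A club member can help every peer outside the club, and it departs at its own next download.

Let $\xi=1/(20K)$, and let $Q$ be the generator. In both cases of part (a), $\Delta\nu\le1$.

**Lemma 2.** *There is a function $H\ge0$, vanishing when $Y=0$, with these properties. It changes by at most $3K$ per transition. It changes only at downloads that are made by a carrier, are made by a neighbor of a carrier, or create a carrier. When the fraction of peers outside the club is less than $\xi$,*

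$$QH\le -Y/4+6KU_s .$$

*Proof.* Let $C_v$ be the type at position $v$, and let $r_v$ be $K$ minus its rank. Treat a vacant position as a non-carrier of empty type, so that arrivals change none of these quantities. We use

$$H=\sum_{u\text{ carrier}}r_u\Big(1+\sum_{v\sim u}g_{uv}\Big),\qquad 0\le g_{uv}\le1/\Delta,$$

where $g_{uv}$ depends only on $C_u$ and $C_v$. The summand of a downloader lies in $[0,2K]$, and each neighbor's term involving it lies in $[0,K/\Delta]$. This gives the claims about jumps, and shows that the seed contributes at most $6KU_s$ to $QH$. It remains to treat uploads by peers.

Only peers outside the club can become carriers. Random contacts therefore create carriers at rate at most $\xi Y$.

In the second case of part (a), take $g_{uv}=0$. Each $r_u$ falls at rate at least $(1-\xi)/2$. Carriers are created at rate at most $(\Delta\nu+\xi)Y$, and each adds at most $K$. The total is at most $(-0.48+1/8+1/20)Y\le-Y/4$.

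In the first case, put $\epsilon=8\nu$ and $\eta=2\epsilon(2\Delta+3\ln K)$. Then $\Delta\eta\le1/8$ and $\epsilon\le\eta/4$. With $X=|C_u\setminus C_v|$, define

$$g_{uv}=\eta\Big(1-\frac{r_v}{K}\Big)+\epsilon\,\psi_{uv},\qquad
\psi_{uv}=\begin{cases}2\Delta+\ln(K/X)+2\ln r_v,& v\text{ not a carrier},\\ 0,&v\text{ a carrier}.\end{cases}$$

If $v$ is not a carrier, then $X\ge1$ and $2\Delta\epsilon\le\epsilon\psi_{uv}\le\eta/2$. So $0\le g_{uv}\le3\eta/2\le1/\Delta$. Fix a carrier $u$ and a neighbor $v$, and consider the term $r_ug_{uv}$.

*Downloads by $u$.* These never increase the term. Suppose $v$ is not a carrier. Of the $r_u$ pieces missing at $u$, exactly $r_v-X$ are also missing at $v$. Contacts with the club therefore raise $X$ at rate at least $(1-\xi)(r_v-X)/r_u$. Each such download lowers the term by

$$g_{uv}+(r_u-1)\epsilon\ln(1+1/X)\ge\frac{\epsilon r_u}{2X}.$$

The contribution to the drift is at most

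$$-\frac{\epsilon(r_v-X)}{4X}=-\frac{2\nu r_v}{X}+\frac\epsilon4.\tag{2}$$

*Downloads by $v$.* These occur at rate at most 2. A final download does not increase $g_{uv}$, because its first part falls by at least $\eta/2$ and its second part rises by at most $\eta/2$. Any other download raises the first part by $\eta/K$, which contributes at most $2\eta$ to the drift. For the second part it remains to consider a non-carrier at $v$ with $r_v\ge2$. When $X\ge2$, lowering $X$ by one raises $\ln(K/X)$ by at most $1/(X-1)\le2/X$.

- A random contact with the club lowers $r_v$ by one, and lowers $X$ with probability $(X-1)/(r_v-1)$. The mean change of $\psi_{uv}$ is at most $1/(r_v-1)-2/r_v\le0$.
- Other random contacts have rate at most $\xi$. They contribute at most $K\epsilon\xi=\epsilon/20$.
- Links have total rate at most $\Delta\nu$, so their upward contribution to the drift of $\psi_{uv}$ is at most $2\Delta\nu/X$. But $u$ sends piece one to $v$ at rate $\nu/X$, and this lowers $\psi_{uv}$ by at least $2\Delta$. The net contribution is nonpositive.

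*New carriers.* The link $(u,v)$ makes a non-carrier $v$ a carrier at rate at most $\nu/X$. The new summand is at most $2r_v$, so this contribution is cancelled by (2). Carriers created by random contacts contribute at most $2K\xi Y=Y/10$.

Finally, each term $r_u$ falls at rate at least $1-\xi$. The total per carrier is at most

$$-(1-\xi)+\tfrac1{10}+\Delta\big(\tfrac{\epsilon}{4}+2\eta+\tfrac{\epsilon}{20}\big)\le-\tfrac14.\qquad\blacksquare$$

*Proof of Theorem 1(a).* Start with $n_0$ peers, all in the club. Let $Y'_t$ be the number of peers outside the club, and let $\tau=\inf\{t:Y'_t\ge\xi n_t\}$. Let $A_t$ count arrivals. Let $D_t$ count the downloads by which a non-carrier becomes a carrier or departs. The rate of $D$ is at most $2Y+2U_s$.

Before $\tau$, the process $\Phi=H+D/16$ has drift at most $-Y/8+7KU_s$. Its jumps have size at most $4K$ and total rate at most $(2\Delta+4)Y+2U_s$. Take $\beta=1/(128K^2(2\Delta+4))$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process

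$$\exp\{\beta(\Phi_t-8KU_st)\},$$

stopped at $\tau$, is a nonnegative supermartingale that starts at one.

Put $\kappa=(\lambda-128KU_s)/2$. For $b$ large enough, each of the following holds for all $t\le\tau$ with probability at least $0.9$:

$$D_t\le b+128KU_st,\qquad A_t\ge(\lambda-\kappa)t-b,\qquad Y'_t\le b+\xi\kappa t/2 .$$

The first follows from the maximal inequality for supermartingales, and the second from the strong law. For the third, note that before $\tau$ each peer outside the club downloads at rate at least $1/4$. After at most $K$ downloads it has joined the club or left. Thinning these downloads to rate $1/4$, as in [2, Lemma III.1], bounds $Y'$ by an initially empty $M/GI/\infty$ queue with mean service time $4K$. Lemma 10 then applies.

When all three hold, $n_t\ge n_0+A_t-D_t\ge n_0-2b+\kappa t$. If $n_0\ge2b+2b/\xi$, then $Y'_t\le\xi n_t/2$ for all $t\le\tau$. Hence $\tau=\infty$ with probability at least $0.7$, and the empty state is transient. By (E), from any initial state the process eventually leaves each set $\{n\le n_1\}$ forever. $\blacksquare$

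## VII. Proof of Positive Recurrence in Theorem 1

### A. Constants and construction

The following constants do not depend on $\lambda$ or $K$:

$$\rho=1+\Delta\nu+2U_s,\qquad a=\min\{1,\nu,U_s\},\qquad h_0=4104,\qquad p=\tfrac a2e^{-3\rho h_0},$$

$$\ell=2\lceil256/p\rceil,\qquad \theta=256\ell/a,\qquad W=32\ell^2\theta,\qquad K_0=\lceil5\rho W\rceil .$$

If $\nu,U_s\le1$, then $\rho\le\Delta+3$ and $K_0\le c_\Delta a^{-4}$, as claimed. Assume $K\ge K_0$, and put

$$N=\max\{\ell,\lceil512\lambda\rceil\},\qquad R=R(N),\qquad h=8N/\lambda.$$

In this subsection and the next, assume $\lambda\ge U_s/16$. If $N>\ell$, then $\lambda>1$ and $N\le513\lambda$. If $N=\ell$, then $h\le128\ell/a$. Therefore

$$4096\le h\le\theta/2,\qquad\text{and}\qquad h\le h_0\ \text{ if }N>\ell.\tag{3}$$

Give each position independent Poisson clocks that run at all times:

- a clock of rate 1 for random contacts;
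- a clock of rate $U_s$ for the seed's uniform offers, honored with probability $1/n$;
- a clock for each incoming link.

Their points are the *ticks of the position*, and their total rate is at most $\rho$. Every download occurs at a tick of the downloader's position. Outcomes are determined by independent uniform marks on $[0,1]$ attached to the ticks. A link tick is *lucky* if its mark is at most $1/2$. Each link has lucky ticks at rate at least $a/2$.

Fix an incomplete type $S$, which defines the carriers. At link ticks, assign the lowest marks to the outcomes not contained in $S$. Call a time interval *calm* if both of the following hold in it.

**(C1)** Each lucky tick of a link from a carrier or the seed to an occupied position leaves the peer there a carrier, unless that peer departs.

**(C2)** No position $x\le N$ is vacant throughout a subinterval of length $2h$.

By responsiveness, (C1) holds while more than $3/4$ of the peers have type $S$. The interval $[kW,(k+1)W)$ is called *window $k$*.

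**Lemma 3.** *In any $4R+1$ consecutive windows, (C2) fails with probability at most $1/100$.*

*Proof.* Call a cell $[ih,(i+1)h)$ *regular* if it contains at least $2N$ arrivals and fewer than $KN$ ticks of positions $1,\dots,N$. Since $\lambda h=8N$ and $K\ge2\rho h+2$, Lemma 9 shows that a cell is irregular with probability at most $2e^{-2N}$.

Suppose $x\le N$ is vacant throughout a regular cell. By first fit, all arrivals in the cell go to positions below $x$. A position that receives $j$ of them has at least $(j-1)K$ ticks in the cell. So there are fewer than $2N$ arrivals, a contradiction.

Every interval of length $2h$ contains a cell. Since $R\le N$ and $W\le2^{13}N^4$, the windows contain at most $5\cdot2^{13}N^5$ cells. A union bound finishes the proof, because $N\ge512$. $\blacksquare$

### B. Carriers persist on the overlay

A position is *well served* in a window if it holds a carrier for a total time of at least $W/16$ in that window.

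**Proposition 4.** *Let $x\le N$, $k\ge4R$ and $m\ge1$. From any initial state, the following event has probability at most $9^{-m}$: windows $k-4R,\dots,k+m-1$ form a calm interval, and $x$ is well served in none of windows $k,\dots,k+m-1$.*

Fix an increasing path from 1 to $x$ with at most $R$ vertices. Cut it into consecutive blocks $B_1,\dots,B_J$ of $\ell$ positions each, followed by a block $B_{J+1}\ni x$ of between 1 and $\ell$ positions. Then $J<R$. If $J\ge1$, then $N>\ell$, so $h\le h_0$. Let $B_0$ consist of the seed, placed at the start of the path.

A block is *lit* in a window if a single peer in it is a carrier throughout the first half of the window, or throughout the second half. The block $B_0$ is always lit. Divide each half window into $4\ell$ *rounds*, and each round into $4\ell$ *steps* of length $\theta$.

A *site* is a pair $(j,k)$ with $1\le j\le J+1$ and $k\ge0$. It is *jammed* if at least one of the following occurs:

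- some position of $B_{j-1}\cup B_j$ has $K$ or more ticks in windows $k$ and $k+1$ together;
- some link between consecutive vertices of $B_{j-1}\cup B_j$ has no lucky tick in some step of window $k$.

By Lemma 9, the probability of a jam is at most

$$2\ell e^{4\rho W-K}+128\ell^3e^{-a\theta/2}\le2\ell e^{-\ell}+128\ell^3e^{-128\ell}\le\zeta:=e^{-256}.\tag{4}$$

If $(j,k)$ is not jammed, a peer that enters these blocks during windows $k,k+1$ stays to the end of window $k+1$. In particular, each of their positions has at most one departure in these windows.

**Lemma 5.** *Suppose window $k$ is calm, $(j,k)$ is not jammed, and $B_{j-1}$ or $B_j$ is lit in window $k$. Then all positions of $B_j$ simultaneously hold carriers for a total time of at least $W/16$ in window $k$.*

*Proof.* Consider a half window throughout which the seed or one carrier is present in $B_{j-1}\cup B_j$. At least $2\ell$ of its rounds contain no departure from these blocks. In such a round, all their positions are occupied after the first step, by (C2) and (3). In each later step, by (C1), the stretch of carriers around the source extends by a position in each available direction. After $2\ell$ further steps it covers both blocks, and at least $\ell$ steps remain. The total time is at least $2\ell\cdot\ell\theta=W/16$. $\blacksquare$

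To pass from one window to the next, let $j\le J$ and split $B_j$ into $\ell/2$ adjacent pairs. Let $t_0$ be the first time in window $k$, if there is one, at which all of $B_j$ holds carriers. For each pair, let $t_1>t_0$ be the first time that one of its two peers leaves. Write $u$ for the vacated position and $v$ for the other.

If $t_1$ precedes the midpoint of window $k+1$, a *race* starts at $t_1$. The race is *won* if

- $v$ has no tick in $(t_1,t_1+3h]$, and
- the link $(v,u)$ has a lucky tick in $(t_1+2h,t_1+3h]$.

These conditions involve different clocks. Given the past at the stopping time $t_1$, the race is won with probability at least

$$e^{-3\rho h}(1-e^{-\nu h/2})\ge p.$$

The site $(j,k)$ is *lost* if all its $\ell/2$ races start and none is won. A site is *bad* if it is jammed or lost. Sites with $j=J+1$ are never lost.

**Lemma 6.** *Let $1\le j\le J$. Suppose windows $k,k+1$ form a calm interval, $(j,k)$ is not bad, and $B_{j-1}$ or $B_j$ is lit in window $k$. Then $B_j$ is lit in window $k+1$.*

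*Proof.* By Lemma 5, $t_0$ exists. If some race does not start, the peers of that pair are carriers throughout the first half of window $k+1$.

Otherwise some race is won, and its carrier at $v$ stays until $t_1+3h$. If that time is at or after the midpoint of window $k+1$, this carrier covers the first half. If not, a new peer enters $u$ by time $t_1+2h$, by (C2). It stays to the end of window $k+1$, and by (C1) it is a carrier by time $t_1+3h$. So it covers the second half. $\blacksquare$

**Lemma 7.** *For every finite set $\mathcal A$ of sites, $P\{\text{all sites of }\mathcal A\text{ are bad}\}\le(16\zeta)^{|\mathcal A|/8}$.*

*Proof.* Choose $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge|\mathcal A|/4$ on which the parities of $j$ and of $k$ are constant. Distinct sites of $\mathcal A'$ concern disjoint sets of positions or disjoint pairs of windows. Their jam events are therefore independent. By (4), any $i$ given sites of $\mathcal A'$ are all jammed with probability at most $\zeta^i$.

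We claim the same bound for lost sites, although races start at times that depend on the whole system. For each possible race of the $i$ sites, define a process equal to 1 until the race starts, and equal afterwards to

$$\frac{P(\text{the race is not won}\mid\mathcal F_t)}{P(\text{the race is not won}\mid\mathcal F_{t_1})}.$$

Here $\mathcal F_t$ is generated by the arrivals and marked ticks up to time $t$. This process is a bounded martingale of finite variation. It jumps only at ticks of its own pair during $(t_1,t_1+3h]$, an interval inside the two windows of its site. No two of these martingales jump together, so their product is a martingale with mean one. If all $i$ sites are lost, the final value of the product is at least $(1-p)^{-i\ell/2}$. That event thus has probability at most $(1-p)^{i\ell/2}\le\zeta^i$.

If all of $\mathcal A'$ is bad, then at least half of it is jammed or at least half is lost. For nonempty $\mathcal A'$, a union bound gives probability at most $2\cdot2^{|\mathcal A'|}\zeta^{|\mathcal A'|/2}\le(16\zeta)^{|\mathcal A'|/2}$. $\blacksquare$

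*Proof of Proposition 4.* For $0\le j\le J$, call $(j,k')$ *dark* if $B_j$ is not lit in window $k'+1$. Call $(J+1,k')$ dark if $x$ is not well served in window $k'$. No pair $(0,k')$ is dark. Within a calm interval, Lemmas 5 and 6 give the following rule. If a site $(j,k')$ is dark and not bad, then $(j-1,k'-1)$ is dark, and so is $(j,k'-1)$ when $j\le J$.

Assume the event in the proposition. Let the lattice point $(i,i')$, with $i,i'\ge0$, represent $(J+1-i,\;k+m-1-i-i')$. Call it *terminal* if $i+i'=4J+m$. Build a set $\mathcal K$ as follows. Start with the points $(0,i')$ for $0\le i'<m$. From each point $(i,i')$ already included that is neither bad nor terminal, include $(i+1,i')$. If $i\ge1$, also include $(i,i'+1)$. All the windows used are in the calm interval, so all points of $\mathcal K$ are dark. In particular they have $i\le J$.

Replace each point of $\mathcal K$ by the unit square having it as lower left corner. These squares form a finite set connected through shared sides. Its outer boundary is a lattice circuit through the origin, of some length $L\ge2m+2$. There are at most $3^L$ possible circuits of length $L$.

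Exactly $L/2$ edges of the circuit are right or top sides of squares of $\mathcal K$. Apart from the top side of $(0,m-1)$, each belongs to a bad or terminal square. A square has only two such sides.

If there is no terminal square, the circuit thus identifies at least $(L/2-1)/2\ge L/8$ bad sites. Otherwise there are at most $J$ terminal squares, and $L\ge2(4J+m+2)$. The circuit then identifies at least $(L/2-1-2J)/2\ge L/8$ bad sites. In both cases these sites are determined by the circuit. Since $(16\zeta)^{1/64}<1/9$, Lemma 7 bounds the probability by

$$\sum_{L\ge2m+2}3^L(16\zeta)^{L/64}\le\sum_{L\ge2m+2}3^{-L}<9^{-m}.\qquad\blacksquare$$

### C. Drift of the whole system

Now let $\lambda>0$ be arbitrary. Give a peer of rank $i$ the weight $w(i)=2^{K-i}-1$, and let $V\ge n$ be the total weight. An arrival adds $w(0)$ to $V$. A download at rank $i$ subtracts $2^{K-i-1}\ge1$.

Let $T$ be the least multiple of $W$ that is at least $\max\{8RW,\,12K2^K,\,1/\lambda\}$. Put

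$$\delta=4^{-K-3},\qquad M=\lceil2^{K+2}\lambda T/\delta\rceil.$$

Let $\mathcal B$ be the event that at least $M$ transitions, meaning arrivals or downloads, occur by time $T$. Let $\sigma$ be the smaller of $T$ and the time of the $M$th transition. Let $\Gamma$ be the weight removed by downloads up to $\sigma$, and let $Z=w(0)A_T-\Gamma$, where $A_T$ counts arrivals. Then

$$0\le V_T\le V_0+Z,\qquad|Z|\le2^K(A_T+M).\tag{5}$$

**Lemma 8.** *If the initial population satisfies $n_0\ge40M$, then $E[Z]\le-\lambda T$.*

*Proof.* We have $\Gamma\ge M\mathbf 1_{\mathcal B}-A_T$. If $P(\mathcal B)\ge\delta$, then $E[\Gamma]\ge(2^{K+2}-1)\lambda T$ and the claim follows. Assume from now on that $P(\mathcal B)<\delta$.

*One type dominates.* Up to $\sigma$, the population and the number $x_C$ of peers of each type $C$ change by at most $n_0/40$. Suppose every type initially has fewer than $0.9n_0$ peers. Then $\max_Cx_C\le0.95n$ up to $\sigma$. Of two distinct types, at least one can help the other. So downloads occur at rate at least

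$$\frac{n^2-\sum_Cx_C^2}{4n}\ge\frac n{80}\ge0.48M.$$

At most $M$ downloads occur by $\sigma$, so $E[\sigma]\le2.1$. This gives $P(\mathcal B^c)\le2.1/T\le1/2$, a contradiction.

Hence some type $S$, of rank $s\le K-1$, initially has at least $0.9n_0$ peers. More than $3/4$ of the peers have type $S$ up to $\sigma$. We use this $S$ in the construction of Section VII-A.

*The dominant group is served quickly.* We claim that

$$E\int_0^\sigma(U_s+Y_t)\,dt\ge8\lambda T.\tag{6}$$

If $\lambda<U_s/16$, the left side is at least $U_sT(1-\delta)\ge8\lambda T$. Otherwise, consider $x\le N$ and $4R\le k<T/W$. On $\mathcal B^c$ we have $\sigma=T$, and (C1) holds throughout $[0,T]$. By Lemma 3 and Proposition 4 with $m=1$,

$$P\{\mathcal B^c\text{ occurs and }x\text{ is well served in window }k\}\ge1-\delta-\tfrac1{100}-\tfrac19\ge\tfrac12.$$

There are at least $T/(2W)$ such windows. Summing over $x$ and $k$ gives $E\int_0^\sigma Y_t\,dt\ge NT/64\ge8\lambda T$, which proves (6).

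Before $\sigma$, random contacts and the seed's uniform offers give downloads to type $S$ peers at rate at least $\frac38(U_s+Y_t)$. Let $\Gamma_S$ be the part of $\Gamma$ due to downloads by type $S$ peers. Then

$$E[\Gamma_S]\ge3\cdot2^{K-s-1}\lambda T.\tag{7}$$

*Newcomers soon reach rank $s$.* Let $I$ be the number of peers that arrive in $[0,T]$ and have rank below $s$ at time $T$. Before $\sigma$, a peer of rank below $s$ downloads at rate at least $3/8$. For a peer arriving at time $t$, the probability that it is counted in $I$ and $\mathcal B^c$ occurs is therefore at most the probability that a sum of $K$ independent exponentials of rate $3/8$ exceeds $T-t$. Integrating over arrivals gives $E[I\mathbf 1_{\mathcal B^c}]\le3K\lambda$.

On $\mathcal B^c$, every other newcomer has shed weight $w(0)-w(s)$ through downloads not counted in $\Gamma_S$. So, on both $\mathcal B$ and $\mathcal B^c$,

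$$Z\le2^KA_T\mathbf 1_{\mathcal B}+2^KI\mathbf 1_{\mathcal B^c}+w(s)A_T-\Gamma_S.$$

The first term has mean at most $\lambda T/4$, by the Cauchy–Schwarz inequality and $E[A_T^2]\le2(\lambda T)^2$. The second has mean at most $\lambda T/4$, by the choice of $T$. With (7),

$$E[Z]\le\big(\tfrac12+2^{K-s}-1-\tfrac32\,2^{K-s}\big)\lambda T\le-\lambda T.\qquad\blacksquare$$

*Proof of Theorem 1(b).* By (5), $E[V_T^2]-V_0^2\le2V_0E[Z]+E[Z^2]$. Up to factors depending only on $K$, we have $E[Z^2]=O((\lambda T)^2)$, and $V_0=O(\lambda T)$ when $n_0<40M$. With Lemma 8 this gives, for every initial state,

$$E[V_T^2]-V_0^2\le-2\lambda TV_0+2c_1(\lambda T)^2,$$

where $c_1$ depends only on $K$. Start from the empty state and sum over successive periods of length $T$. This yields

$$\frac1j\sum_{i<j}E[V_{iT}]\le c_1\lambda T\qquad\text{for all }j\ge1.\tag{8}$$

The averages over $i<j$ of $P\{n_{iT}\le2c_1\lambda T\}$ are thus at least $1/2$. By (E), the probability of being empty at time $iT$ does not tend to zero. So the empty state is positive recurrent.

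By (8) and Fatou's lemma, $E[n]\le c_1\lambda T$ in equilibrium. Finally, $\lambda T\le1+\lambda(9RW+12K2^K)$ and $R\le\ell+R(\lceil512\lambda\rceil)$. These give (1). $\blacksquare$

## VIII. Extension: A Saturated Overlay without Random Contacts

With coding, (C1) holds whether or not a type dominates. This allows random contacts to be dropped in a closed network.

Take any finite connected graph with $N$ positions and degrees at most $\Delta$. Number it in breadth first order from position 1, and let $R=R(N)$. Each link has rate $\nu=1$. The seed uploads only to position 1, at rate $U_s>0$, and there are no random contacts. A peer that finishes is replaced at once by an empty peer. Define $W$ and $K_0$ by the formulas of Section VII-A, so that they depend only on $\Delta$ and $U_s$.

**Theorem 2.** *In this network, let $K\ge K_0$ and use random linear network coding over $\mathbb F_q$. For every initial state, every position $x$, and all $k\ge4R$ and $m\ge1$,*

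$$P\{\text{no peer finishes at }x\text{ during }[kW,(k+m)W)\}\le q^K9^{-m}.$$

*Consequently, the long-run mean rate of completions is at least $c'N/(K\ln q)$, where $c'>0$ depends only on $\Delta$ and $U_s$.*

*Proof.* Fix a hyperplane $S$ and take $h=h_0$. Every interval is calm, because coding gives (C1) and there are no vacancies. The proof of Proposition 4 used only calmness, the rates of the link clocks, the bound $\rho$ on tick rates, the bounds on $h$, and the fact that a newcomer needs $K$ ticks to leave. So it applies here. The probability that $x$ holds no carrier for $S$ in the given interval is at most $9^{-m}$.

If no peer finishes at $x$ in the interval, the final subspace of its occupant lies in some hyperplane $S$. That occupant was then never a carrier for $S$. There are fewer than $q^K$ hyperplanes, which gives the inequality.

Take $m=\lceil K\log_9q\rceil+1$. After time $4RW$, each position has a completion in each run of $m$ windows with probability at least $8/9$. This gives the bound on the rate. $\blacksquare$

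No policy can exceed the completion rate $(\Delta N+U_s)/K$. For fixed $\Delta$, $U_s$ and $q$, coding therefore achieves the optimal order $N/K$ on every connected graph of degree at most $\Delta$, once $K\ge K_0$. This holds even if the network starts as a one club.

## IX. Conclusion

Under uniform random contacts, the missing piece syndrome persists because holders of the rare piece seldom meet peers who would keep it. A sparse first-fit overlay supplies those meetings. For files with enough pieces, rarest first and network coding turn them into stability at every arrival rate, with a fixed seed and peers that leave at once. On slow overlays, random useful selection does not.

Three limitations remain.

1. The proved threshold has an enormous constant and grows like $(\mu/\nu)^4$, whereas the lower bound is linear in $\mu/\nu$.
2. The constant obtained in (1) is exponential in $K$, and we do not know whether the factor $R$ is necessary.
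3. The proof uses first fit and a responsive policy. It does not cover BitTorrent's own overlay construction, or rarity counted only among overlay neighbors. Simulations in [6] indicate that a BitTorrent-like protocol can suffer from the syndrome, so it would be useful to know which placement rules can replace first fit.

## X. Appendix

**Lemma 9.** *If $\Pi$ is Poisson with mean $\alpha$, then $P\{\Pi\ge z\}\le e^{2\alpha-z}$ and $P\{\Pi\le z\}\le e^{z-\alpha/2}$.*

*Proof.* Apply Markov's inequality to $e^{\Pi}$ and to $e^{-\Pi}$. $\blacksquare$

**Lemma 10** ([2]; also in the appendix of [1]). *Let $L_t$ be the number of customers in an initially empty $M/GI/\infty$ queue with arrival rate $\lambda$ and mean service time $m$. For $b,\epsilon>0$,*

$$P\{L_t\ge b+\epsilon t\text{ for some }t\ge0\}\le\frac{e^{\lambda(m+1)}\,2^{-b}}{1-2^{-\epsilon}}.$$
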